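\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{A Counting Proof of the Local-Chromatic Bound for Two-Sender Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that two senders jointly hold $N$ messages and broadcast without noise to $N$ receivers. Each receiver wants a different message and already knows some of the others. Thapa, Ong, and Johnson bounded the optimal broadcast rate of this problem by a two-sender variant of the local chromatic number, using systematic maximum-distance-separable (MDS) codes over a large field. We prove the same bound using only XORs of bits and one union bound. The senders XOR the messages in each color class, and add random parities of the common sums to the private sums. The resulting code has zero error and exists for every message length. It exceeds the bound by at most $\lceil\log_2N\rceil$ bits in total, which does not affect the optimal rate. A separate interpolation argument removes this excess when the message alphabet is at least as large as the set of colors.
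\end{abstract}

\section{Introduction}

A broadcast can be shortened when its receivers already know some of the messages. Index coding, which goes back to Birk and Kol~\cite{BK}, asks by how much. For one sender, Shanmugam et al.~\cite{SDL} showed that the optimal rate is at most the local chromatic number of the complement of the side-information digraph. They assigned to each color a column of an MDS generator matrix. They also showed that, for $N$ one-bit messages, a random binary matrix can be used at a cost of $2\log N$ extra bits.

When the messages are spread over several senders, as in the model of Ong et al.~\cite{OHL}, each transmitted symbol must be computable by a single sender. Thapa et al.~\cite{TOJ} studied two-sender unicast index coding (TSUIC), and carried over three schemes from single-sender unicast index coding (SSUIC): cycle cover, clique cover, and local coloring. The last gives the bound that we take as their main theorem~\cite[Theorem~4]{TOJ}:
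\begin{equation}\label{main}
\beta(D,G_o)\le\min_J\max\{N_\ell(J),|\J_o(J)|\}\le\chi(\bar D,G_o).
\end{equation}
Here $J$ ranges over the colorings that respect both the side information and the senders. The number $N_\ell$ is the most colors on the messages that one receiver lacks, and $\J_o$ is the set of colors involved in conflicts between the senders (see Section~\ref{setup}). Their proof identifies messages with elements of a large field, puts an MDS generator matrix in standard form, and assigns its unit columns to $\J_o$. It then applies the linear-independence argument of~\cite{SDL}.

Other work on several senders has used confusion graphs~\cite{TOJL,AAR}, rank minimization~\cite{KN}, and composite coding with random binning~\cite{SAK,LOJ}. We know of no published proof of \eqref{main} besides the original one.

\subsection{Our contributions}

We prove \eqref{main} for every TSUIC problem without extension fields, MDS codes, standard forms, or linear independence. The complete proof consists of Lemma~\ref{sums} and Theorem~\ref{thm}, and it quotes no outside result. It also bounds the codelength for every message length, including one-bit messages. The partitioned bound~\cite[Theorem~5]{TOJ} follows directly.

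Our proof approaches the bound as the message length grows, which is what \eqref{main} asserts. The construction in~\cite{TOJ} also attains it exactly for long enough messages, and Proposition~\ref{exact} recovers that fact. For completeness, we give short proofs of the other three theorems of~\cite{TOJ} as well. None of these additions is used to prove \eqref{main}.

The ingredients have precedents. Color-class sums are the clique-cover code of~\cite{BK}, and the idea of reserving separate coordinates for the colors of $\J_o$ is from~\cite{TOJ}. The union bound is the classical Gilbert--Varshamov argument for random parity checks. Its closest use here is the single-sender result~\cite[Corollary~1]{SDL}, which relies on a rank estimate for random matrices. Codewords for common messages are XORed onto codewords for private messages in~\cite{TOJL,AAR}, for special classes of digraphs. Our observation is that randomizing only the coefficients of the common sums satisfies the sender constraint and costs nothing in the union bound.

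\section{Problem setup and Definitions}\label{setup}

We use the model of~\cite{TOJ}. A TSUIC problem has the following data:
\begin{itemize}
\item Messages $x_1,\dots,x_N$, each an arbitrary string in $\{0,1\}^t$.
\item Senders $S_1$ and $S_2$, holding message sets $\mathcal M_1$ and $\mathcal M_2$ that together contain all the messages. A message is \emph{common} if both senders hold it, and \emph{private} otherwise.
\item Receivers $1,\dots,N$. Receiver $r$ wants $x_r$ and knows a set $\mathcal H_r$ of other messages.
\end{itemize}

\begin{definition}[Code and rate]
In a two-sender index code, $S_s$ broadcasts $\ell_s$ bits computed from $\mathcal M_s$. For all values of the messages, each receiver $r$ must recover $x_r$ from $\mathcal H_r$ and the two broadcasts. The least possible value of $(\ell_1+\ell_2)/t$ is denoted by $\beta_t$, and the optimal broadcast rate is $\beta=\inf_t\beta_t$.
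\end{definition}

\subsection{Graphs and colorings}

All graphs have vertex set $\{1,\dots,N\}$ and no loops. The side-information digraph $D$ has an arc $r\to j$ when $x_j\in\mathcal H_r$, and $\bar D$ is its complement. The sender-constraint graph $G_o$ joins $i$ and $j$ when $x_i$ and $x_j$ are private to different senders. Thus, if a vertex set spans no edge of $G_o$, one sender holds all of its messages. We write $\beta_t(D,G_o)$ and $\beta(D,G_o)$ for the two-sender rates, and $\beta_t(D)$ for the rate when one sender holds everything.

Let $U$ be the union of $G_o$ and the underlying undirected graph of $\bar D$. Its chromatic number is denoted by $\chi(\bar D,G_o)$.

\begin{definition}[Coloring parameters]
For a proper coloring $J$ of $U$, let $\J$ be the set of colors used, and put
\begin{align*}
\J_o&=\{J(i): i\text{ lies on an edge of }G_o\},\\
\J_r&=\{J(j): x_j\notin\mathcal H_r\},\qquad r=1,\dots,N,\\
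N_\ell&=\max_r|\J_r|,\qquad \alpha(J)=\max\{N_\ell,|\J_o|\}.
\end{align*}
Let $\alpha(D,G_o)=\min_J\alpha(J)$.
\end{definition}

The set $\J_r$ consists of the colors on the out-neighbors of $r$ in $\bar D$ and the one further color $J(r)$. Hence $N_\ell$ is the quantity $N_\ell(J,\bar D,G_o)$ of~\cite{TOJ}, and a minimizer of $\alpha(J)$ is the coloring called $J^*$ there.

\section{Results}

The proof of \eqref{main} begins in Section~\ref{clique}. We first treat two results that need no coloring.

\subsection{Disjoint senders and cycle cover}

\begin{proposition}[{\cite[Theorem~1]{TOJ}}]
If no message is common, then $\beta_t(D,G_o)=\beta_t(D_1)+\beta_t(D_2)$, where $D_s$ is induced by the messages of $S_s$.
\end{proposition}
\begin{IEEEproof}
Sending optimal codes for $D_1$ and $D_2$ gives the upper bound. Conversely, take any two-sender code and set all messages of $S_2$ to zero. The broadcast of $S_2$ and all side information in $\mathcal M_2$ become constants, so the encoder of $S_1$ is a code for $D_1$. Hence $\ell_1\ge t\beta_t(D_1)$, and by symmetry $\ell_2\ge t\beta_t(D_2)$.
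\end{IEEEproof}

A directed cycle of $D$ is \emph{message connected} if its vertices induce a connected subgraph of the complement of $G_o$.

\begin{proposition}[{\cite[Theorem~2]{TOJ}}]
If $D$ has $K$ vertex-disjoint message-connected cycles, then $\beta_t(D,G_o)\le N-K$ for every $t$.
\end{proposition}
\begin{IEEEproof}
On each cycle, choose a common message $x_v$ if there is one. Otherwise, connectedness forces all messages of the cycle to belong to one sender, and we choose any of them as $x_v$. In either case, $x_i\oplus x_v$ can be sent for every other vertex $i$ of the cycle. Each receiver on the cycle knows one of its messages, so it finds $x_v$ and then all the rest. Send the messages outside the cycles uncoded.
\end{IEEEproof}

\subsection{Color sums and clique cover}\label{clique}

Fix a proper coloring $J$ of $U$. The \emph{sum} of a color $c\in\J$ is the $t$-bit string
\[
y_c=\bigoplus_{i:\,J(i)=c}x_i .
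\]
The following lemma records who knows these sums.

\begin{lemma}\label{sums}
(i) If a set of colors has at most one member in $\J_o$, then one sender knows the sums of all its colors.

(ii) Receiver $r$ knows $y_c$ for every $c\notin\J_r$, and can recover $x_r$ from $y_{J(r)}$.
\end{lemma}
\begin{IEEEproof}
(i) The ends of an edge of $G_o$ have two different colors in $\J_o$, so the vertices with the given colors span no such edge.

(ii) The first claim is the definition of $\J_r$. Since $J$ is proper, $x_r$ is the only message of color $J(r)$ that receiver $r$ lacks.
\end{IEEEproof}

Broadcasting all the sums of a coloring with the fewest colors gives $\beta_t(D,G_o)\le\chi(\bar D,G_o)$ for every $t$. This is the clique-cover bound~\cite[Theorem~3]{TOJ}.

\subsection{The local-chromatic bound}

\subsubsection{The counting proof}
A receiver lacks at most $N_\ell$ of the sums. In SSUIC, slightly more than $tN_\ell$ random parities of the sums therefore let it determine them. In TSUIC, we allow each parity to involve at most one color of $\J_o$.

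\begin{theorem}\label{thm}
For every TSUIC problem, every proper coloring $J$ of $U$, and every $t\ge1$, there is a two-sender index code with
\[
L=\max\{\,t|\J_o|,\ tN_\ell+\lceil\log_2N\rceil\,\}
\]
transmitted bits, each an XOR of message bits. Consequently,
\[
\beta(D,G_o)\le\alpha(D,G_o)\le\chi(\bar D,G_o).
\]
\end{theorem}
\begin{IEEEproof}
Write the list of sums as a bit string $y=(p,u)$, where $p$ contains the sums of the colors in $\J_o$ and $u$ contains the others. For a binary matrix $R$ with $L$ rows, broadcast
\[
h(y)=(p,0,\dots,0)\oplus Ru,
\]
where $p$ is padded with zeros to length $L$ and arithmetic is modulo $2$. Each bit of $h(y)$ involves at most one color of $\J_o$, so it can be assigned to a sender by Lemma~\ref{sums}(i).

Call a nonzero string $d=(p',u')$ \emph{bad} if, for some $r$, it is zero on all colors outside $\J_r$. There are fewer than $N2^{tN_\ell}\le2^L$ bad strings. Choose $R$ uniformly at random. If $u'=0$, then $h(d)=(p',0,\dots,0)\ne0$. If $u'\ne0$, then $Ru'$ is uniform, so $h(d)=0$ with probability $2^{-L}$. By the union bound, we can fix $R$ so that $h(d)\ne0$ for every bad $d$.

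Receiver $r$ knows $h(y)$ and the sums outside $\J_r$. If another string $y'$ matched these data, then $y\oplus y'$ would be bad and would satisfy $h(y\oplus y')=0$. So the receiver determines $y$, and obtains $x_r$ by Lemma~\ref{sums}(ii).

Since $L/t\to\alpha(J)$ as $t\to\infty$, we have $\beta(D,G_o)\le\alpha(J)$. Also $\alpha(J)\le|\J|$, because $\J_o$ and every $\J_r$ are subsets of $\J$. Minimizing over $J$ gives both inequalities.
\end{IEEEproof}

This completes the proof of \eqref{main}. The two terms of the maximum have separate roles: $|\J_o|$ makes room for $p$, and $N_\ell$ pays for the union bound.

\subsubsection{Exact length for long messages}
The matrix $R$ is not explicit, and $L$ may exceed $t\alpha(J)$ by $\lceil\log_2N\rceil$. If a finite field is allowed, we can avoid both drawbacks by replacing $Ru$ with values of an interpolating polynomial. The resulting code is a Reed--Solomon instance of the scheme in~\cite{TOJ}. We verify it directly, in the manner of the code-offset construction of Juels and Wattenberg~\cite{JW}.

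\begin{proposition}\label{exact}
If $J$ is a proper coloring of $U$ and $2^t\ge|\J|$, then $\beta_t(D,G_o)\le\alpha(J)$.
\end{proposition}
\begin{IEEEproof}
Identify $\{0,1\}^t$ with $\mathbb F_{2^t}$ so that XOR is addition, and regard the colors as distinct field elements. Put $k=|\J|-\alpha(J)$, and choose a set $B$ of $k$ colors outside $\J_o$. Let $f$ be the polynomial of degree less than $k$ with $f(b)=y_b$ for all $b\in B$ (take $f=0$ if $k=0$).

Broadcast the $\alpha(J)$ differences $y_c-f(c)$ for $c\in\J\setminus B$. Each depends only on the sums of the colors in $B\cup\{c\}$, so one sender can compute it by Lemma~\ref{sums}(i). The differences on $B$ are zero, so the receivers now know every difference. Receiver $r$ also knows $|\J|-|\J_r|\ge k$ of the sums. It therefore knows $k$ values of $f$, which determine $f$. This gives it all the sums, and hence $x_r$.
\end{IEEEproof}

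\subsubsection{The partitioned bound}
Each part of a partition $V_1,\dots,V_m$ of the vertices defines a TSUIC problem, obtained by keeping only the messages and receivers in that part. Let
\[
\ell_p(\bar D,G_o)=\min\sum_{i=1}^m\alpha(D[V_i],G_o[V_i]),
\]
where the minimum ranges over all partitions into nonempty parts.

\begin{corollary}[{\cite[Theorem~5]{TOJ}}]
Every TSUIC problem satisfies $\beta(D,G_o)\le\ell_p(\bar D,G_o)\le\alpha(D,G_o)$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm} with the same $t$ to every part of an optimal partition, and concatenate the codes. This gives $\beta_t(D,G_o)\le\ell_p(\bar D,G_o)+m\lceil\log_2N\rceil/t$, and letting $t\to\infty$ proves the first inequality. The partition with one part gives the second.
\end{IEEEproof}

\end{document}
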